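# PRECONDITIONED KACZMARZ ALGORITHMS WITH VARIABLE RELAXATION PARAMETERS: A CUBE ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the Kovarik-preconditioned Kaczmarz algorithm can gain if its relaxation parameter changes between sweeps. The row order is fixed, and each sweep uses a single parameter from $(0,2)$. Consider consistent systems with a large number $m$ of rows, rank at most $r$ (where $r\ge3$) and condition number at most $\kappa$. The optimal worst-case number of sweeps which halves the error has the exact order
$$\kappa^2d\,\big(1+\ln(m/d^3)\big)^2,\qquad d=\min\{r,m^{1/3}\}.$$
An explicit random rule attains this order in mean square, and a periodic rule attains it up to a factor $O(\ln m)$. No sequence of parameters improves on it, even one chosen with full knowledge of the matrix. Without a rank restriction the order is thus $\kappa^2m^{1/3}$. If only $p$ distinct values may be used, the exponent $1/3$ becomes $3^{p-1}/(3^p-1)$, again attained in mean square. The lower bounds persist after any number of Kovarik steps. We also obtain a convergence rate for the preconditioned extended algorithm on inconsistent problems.

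**AMS Subject Classification:** 65F10, 65F20.

**Key words and phrases:** Kaczmarz's iteration, variable relaxation, approximate orthogonalization, least-squares problems, worst-case convergence rate.

## 1 Kaczmarz sweeps and Kovarik preconditioning

Let $A$ be a real $m\times n$ matrix without zero rows or columns, and let $b\in\mathbb R^m$. The rows $a_1,\dots,a_m$ are written as column vectors and numbered in the order in which they are used. We write $A^t$, $A^+$, $R(A)$ and $N(A)$ for the transpose, pseudoinverse, range and null space. Norms are Euclidean or spectral, $\kappa(A)=\|A\|\,\|A^+\|$, and $x_{LS}=A^+b$. The orthogonal projection onto a subspace $S$ is $P_S$, and $P_i$ is the projection onto the line spanned by $a_i$. For $\omega\in(0,2)$ put
$$Q^\omega=(I-\omega P_m)\cdots(I-\omega P_1).$$
This is a contraction which leaves $R(A^t)$ invariant.

A relaxed Kaczmarz sweep for a consistent right-hand side $Au$ is the map $K(\omega;A;Au;x)=u+Q^\omega(x-u)$. Let $\Phi(\alpha;A;\cdot)$ be the matrix $Q^\alpha$ formed from $A^t$ instead of $A$. The extended Kaczmarz algorithm starts from $x^0\in\mathbb R^n$, $y^0=b$ and computes
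$$y^{k+1}=\Phi(\alpha_k;A;y^k),\qquad x^{k+1}=K(\omega_k;A;b-y^{k+1};x^k).\tag{1}$$
For constant parameters in $(0,2)$, Popa [10] proved that $x^k$ tends to the least-squares solution $x^*=P_{N(A)}x^0+x_{LS}$.

Pelican and Popa [9] combine (1) with Kovarik's approximate orthogonalization [4]. For $\|A\|<1$, the version used in their experiments is
$$A_{k+1}=\Gamma_kA_k,\quad b^{k+1}=\Gamma_kb^k,\quad \Gamma_k=2(I+A_kA_k^t)^{-1},\tag{2}$$
with $A_0=A$ and $b^0=b$. Their algorithm **A1** performs $NKO$ steps of (2) and then runs (1) with constant parameters.

**Proposition 1** *Let $\|A\|<1$ and let $\sigma$ be the least nonzero singular value of $A$. Then $N(A_k)=N(A)$, $N(A_k^t)=N(A^t)$ and $A_k^+b^k=x_{LS}$. If $2^k\sigma\ge1$, the nonzero singular values of $A_k$ lie in $[\tanh1,1)$, so that $\kappa(A_k)^2<2$.*

**Proof.** A step of (2) preserves the singular vectors. It multiplies a singular value $s$, and the corresponding component of the right-hand side, by $2/(1+s^2)$. Finally, $2s/(1+s^2)=\tanh(2\operatorname{artanh}s)$. $\square$

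Although (2) removes the ill-conditioning, the sweeps may remain slow. In Table 1 of [9], with $n=9$ and $m$ growing from 17 to 513, the number of sweeps grows from 7 to 230 for $\omega=1$, and from 5 to 150 for $\omega=0.8$. This suggests our question: *how much of the dependence on $m$ which survives the preconditioning can be removed by a suitable sequence $(\omega_k)$?*

For integers $r,p\ge1$ define
$$d=\min\{r,m^{1/3}\},\qquad L=\ln\frac m{d^3},\qquad F=F(m,r)=d\,(4+L)^2,\tag{3}$$
$$\Lambda=m^{1/(3^p-1)},\qquad G=G(m,p)=\Lambda^{3^{p-1}},\qquad\text{so that }G^3=m\Lambda.\tag{4}$$
We count the sweeps needed to halve the error for a consistent system, in mean square if the parameters are random. For large $m$, we shall show that the optimal worst-case count has order $\kappa^2F$ when the rank is at most $r$, $r\ge3$. It has order $\kappa^2G$ when the rank is unrestricted and only $p$ values are allowed. The exponents of $m$ in $G$ are
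$$\tfrac12,\ \tfrac38,\ \tfrac9{26},\ \tfrac{27}{80},\ \dots\ \longrightarrow\ \tfrac13 .$$
For a fixed rank bound $r\ge6$ the gain is much larger. The best constant parameter may need $c\,\kappa^2\sqrt m$ sweeps, with $c>0$ absolute, whereas the order for variable parameters is $\kappa^2\ln^2m$.

**Remark 1** The closest estimates known to us concern a constant parameter. Let $\hat A$ be $A$ with normalized rows, and let $\hat\sigma$ be its least nonzero singular value. For full column rank, Dai and Schön [2] give
$$\|Q^\omega\|^2\le1-\frac{\omega(2-\omega)\hat\sigma^2}{2+\omega^2m^2}.$$
Oswald and Zhou [6, 7] have the denominator $(1+\frac12\lfloor\log_22m\rfloor\,\omega\|\hat A\|^2)^2$, in which the logarithmic factor can be replaced by $O(\ln r)$. Mandel [5] has the denominator $1+(m-1)\omega^2$, with $\min_{\|z\|=1}\|\hat Az\|_\infty$ in place of $\hat\sigma$. In terms of $m,r,\kappa$, and after optimizing $\omega$, these estimates yield $O(\kappa^2\min\{m,r\sqrt m\})$ sweeps. By comparison,
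$$F\le\min\{19m^{1/3},\ r(4+\ln m)^2\}.$$
For $\omega=1$, see the lower bounds of Sun and Ye [11] and the recent refinements of Yu and Diakonikolas [12].

**Remark 2** Geometric parameter cycles are classical for the ADI method [8], and random step sizes are known to accelerate gradient descent [1]. The slowness of projections onto gradually turning lines is also well known (see the last example in [7]). It is one ingredient of Section 3.

## 2 Preconditioned Kaczmarz algorithm with variable relaxation parameters

We describe $\omega\in(0,2)$ by $\tau\in(0,\infty)$, where
$$\tau=\frac\omega{2-\omega},\qquad\omega=\frac{2\tau}{1+\tau}.$$
Let $r$ be an upper bound for the rank of $A$, and put $\chi(\tau)=\min\{1,(m\tau/d^2)^{1/4}\}$. Considering the two cases in the definition of $d$, we find
$$\min\{\sqrt r,(m\tau)^{1/4}\}=\sqrt d\,\chi(\tau),\qquad\chi(\tau)\ge(d\tau)^{1/4}\qquad(0<\tau\le1/d).\tag{5}$$
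Also $\int_0^{1/d}\chi(\tau)\tau^{-1}\,\mathrm d\tau=4+L$. We consider three rules.

**Rule R1 - Random relaxation.** Before each sweep, draw $\tau$ independently from $(0,1/d]$ with density $\chi(\tau)/((4+L)\tau)$. If $r\ge m^{1/3}$, this means $\tau=m^{-1/3}U^4$ with $U$ uniform on $(0,1)$.

**Rule R2 - Periodic relaxation.** With $J=\lceil\log_4(m/d)\rceil$, repeat the cycle $\tau_j=4^{j-J}/d$, $j=0,\dots,J$.

**Rule R3 - Relaxation with $p$ values.** Before each sweep, draw $j\in\{0,\dots,p-1\}$ independently, with probability proportional to $2^{-j}$. Use $\tau_j=16^{-j}G^{-1}\Lambda^{1-3^j}$.

Multiplying $A$ by a nonzero scalar changes neither $Q^\omega$ nor $\kappa(A)$, so in analysing the rules we assume $\|A\|=1$. For a sequence $v=(v_0,\dots,v_m)$ of vectors write
$$\Delta v_i=v_i-v_{i-1},\qquad\bar v_i=\tfrac12(v_i+v_{i-1}),\qquad\operatorname{len}(v)=\sum_{i=1}^m\|\Delta v_i\|.$$
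We shall repeatedly use the identity $\|v_i\|^2-\|v_{i-1}\|^2=2\langle\Delta v_i,\bar v_i\rangle$.

The sweep from $z$ is the sequence $z_0=z$, $z_i=(I-\omega P_i)z_{i-1}$. With $g_i=P_i\bar z_i$ we have $\Delta z_i=-2\tau g_i$. Hence the *loss* $\ell(\tau)=\|z\|^2-\|Q^\omega z\|^2$ satisfies
$$\ell(\tau)=4\tau\sum_i\|g_i\|^2=\frac1\tau\sum_i\|\Delta z_i\|^2,\qquad\sum_i\|\Delta z_i\|\le\sqrt{m\tau\ell(\tau)}.\tag{6}$$
Define $w(\tau)\in\mathbb R^m$ by $w_i(\tau)=\langle a_i,\bar z_i\rangle$. It is smooth for $\tau\ge0$, and $w(0)=Az$.

The idea is that a small loss at a fairly large $\tau$ forces $w(\tau)$ to be small. Then $w$ has travelled far from $Az$, and this causes a loss at some smaller parameter. We begin with a discrete version of the one-dimensional Agmon inequality.

**Proposition 2** *If $\|v_i\|\le h$ for all $i$, then*
$$\sum_{j=1}^m\langle a_j,\bar v_j\rangle^2\le\min\{rh^2,\ \|v_0\|^2+2h\operatorname{len}(v)\}.$$

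**Proof.** The first bound follows from $\sum_j\|a_j\|^2\le r$. For the second,
$$\langle a_j,\bar v_j\rangle^2\le\max_i\langle a_j,v_i\rangle^2\le\langle a_j,v_0\rangle^2+2\sum_i|\langle a_j,\Delta v_i\rangle\langle a_j,\bar v_i\rangle|.$$
By the Cauchy–Schwarz inequality, the sum over $j$ is at most $\|Av_0\|^2+2\sum_i\|A\Delta v_i\|\,\|A\bar v_i\|$. Now use $\|A\|=1$. $\square$

**Proposition 3** *(i) We have $\|w(\tau)\|^2\le\ell(\tau)/(4\tau)$ and $\|w(\tau)-Az\|^2\le2m\tau\,\ell(\tau)$.*

*(ii) We have $\|\tau w'(\tau)\|^2\le\min\{r,\sqrt{m\tau}\}\,\ell(\tau)$.*

*(iii) If $(\tilde z_i)$ is a sweep with parameter $\tilde\tau$ and any starting point, then*
$$\|z_i-\tilde z_i\|^2\le\|z_0-\tilde z_0\|^2+\frac{(\tau-\tilde\tau)^2}{4\tau\tilde\tau}\,\ell(\tau).$$

*(iv) For fixed $z$, the function $\ell(\tau)/\tau$ is nonincreasing and $\tau\ell(\tau)$ is nondecreasing.*

**Proof.** (i) Since $\|a_i\|\le1$, we have $|w_i|\le\|g_i\|$, and (6) gives the first bound. For the second, apply Proposition 2 to $v_i=z_i-z$ with $h=\operatorname{len}(v)$.

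(ii) Let a dot denote $\tau\,\mathrm d/\mathrm d\tau$. Then $\dot z_0=0$ and $\Delta\dot z_i=-2\tau(g_i+\dot g_i)$, so
$$\|\dot z_i\|^2-\|\dot z_{i-1}\|^2=-4\tau\langle g_i+\dot g_i,\dot g_i\rangle=\tau\|g_i\|^2-\tau\|g_i+2\dot g_i\|^2.$$
Summation gives $\|\dot z_i\|^2\le\ell/4$ and $\tau\sum_i\|g_i+2\dot g_i\|^2\le\ell/4$. Writing $\Delta\dot z_i=-\tau g_i-\tau(g_i+2\dot g_i)$, we obtain $\sum_i\|\Delta\dot z_i\|^2\le\tau\ell$. Thus $\operatorname{len}(\dot z)\le\sqrt{m\tau\ell}$. Apply Proposition 2 to $(\dot z_i)$ with $h=\sqrt\ell/2$.

(iii) The increment of $\|z_i-\tilde z_i\|^2$ at step $i$ is
$$-4\langle\tau g_i-\tilde\tau\tilde g_i,\ g_i-\tilde g_i\rangle.\tag{7}$$
Its maximum over all vectors $\tilde g_i$ is $(\tau-\tilde\tau)^2\|g_i\|^2/\tilde\tau$. Sum and use (6).

(iv) Let $\tilde z_0=z_0$ and $\tau<\tilde\tau$. Put $X=(\sum\|g_i\|^2)^{1/2}$ and $\tilde X=(\sum\|\tilde g_i\|^2)^{1/2}$. The sum of the increments (7) is nonnegative, so the Cauchy–Schwarz inequality gives $(\tau X-\tilde\tau\tilde X)(X-\tilde X)\le0$. Either of $X<\tilde X$ and $\tau X>\tilde\tau\tilde X$ would make this product positive. Hence $X\ge\tilde X$ and $\tau X\le\tilde\tau\tilde X$, as claimed. $\square$

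**Theorem 1** *Let $A$ have rank at most $r$ and $\kappa(A)\le\kappa$. Under Rule R1,*
$$\mathbb E\,\|Q^\omega z\|^2\le\Big(1-\frac1{2\kappa^2F}\Big)\|z\|^2,\qquad z\in R(A^t).$$

**Proof.** For $0<t\le1/d$, Proposition 3(ii) and (5) give
$$\|Az-w(t)\|\le\sqrt d\int_0^{1/d}\chi(\tau)\sqrt{\ell(\tau)}\,\frac{\mathrm d\tau}\tau=\sqrt F\;\mathbb E\sqrt\ell.$$
By (5) again,
$$\mathbb E\sqrt\tau\ge\frac{d^{1/4}}{4+L}\int_0^{1/d}\tau^{-1/4}\,\mathrm d\tau=\frac4{3\sqrt F}.$$
Taking expectations in $2\sqrt\tau\,\|w(\tau)\|\le\sqrt{\ell(\tau)}$, we get $\inf_{0<t\le1/d}\|w(t)\|\le\frac38\sqrt F\;\mathbb E\sqrt\ell$. Therefore
$$\kappa^{-2}\|z\|^2\le\|Az\|^2\le(11/8)^2F\,(\mathbb E\sqrt\ell)^2\le2F\,\mathbb E\,\ell.\qquad\square$$

**Theorem 2** *Under the same hypotheses on $A$, one cycle of Rule R2 multiplies the squared norm of any $z\in R(A^t)$ by at most $1-1/(7\kappa^2F)$.*

**Proof.** Let $(z_i^j)_i$, $\ell_j$ and $w^j$ belong to the sweep with parameter $\tau_j$. Thus $z_0^0=z$ and $z_0^{j+1}=z_m^j$. The total loss is $\ell_*=\sum_j\ell_j$. Note that $m\tau_0\le1<m\tau_j$ for $j\ge1$.

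For $j\ge1$ put $v_i^j=z_i^j-z_i^{j-1}$. Then $v_0^{j+1}=v_m^j$, and $\|v_0^1\|^2\le m\tau_0\ell_0\le\ell_0$ by (6). Proposition 3(iii) gives, by induction on $j$,
$$\|v_i^j\|^2\le\ell_0+\tfrac9{16}(\ell_1+\dots+\ell_j)\le\ell_*.$$
Moreover,
$$\operatorname{len}(v^j)\le\sqrt{m\tau_j}\,\big(\sqrt{\ell_j}+\tfrac12\sqrt{\ell_{j-1}}\big)\le\tfrac12\sqrt{5m\tau_j\ell_*}.$$
Proposition 2 and (5) now yield
$$\|w^j-w^{j-1}\|^2\le\ell_*\min\{r,1+\sqrt{5m\tau_j}\}\le1.8^2\,d\,\chi(\tau_j)^2\ell_*.$$
At most $1+L/\ln4$ of the $\tau_j$ exceed $d^2/m$. The values of $\chi$ at the others sum to at most $(1-2^{-1/2})^{-1}$. So $\sum_j\chi(\tau_j)\le4.42+0.73L$.

By Proposition 3(i), $\|w^0-Az\|\le\sqrt{2\ell_*}$ and $\|w^J\|\le\frac12\sqrt{d\ell_*}$. Altogether,
$$\kappa^{-1}\|z\|\le\|Az\|\le\sqrt{d\ell_*}\,\big(\sqrt2+\tfrac12+1.8(4.42+0.73L)\big)\le2.5\sqrt{F\ell_*}.\qquad\square$$

**Theorem 3** *Let $\kappa(A)\le\kappa$ and $p\ge1$. Under Rule R3,*
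$$\mathbb E\,\|Q^\omega z\|^2\le\Big(1-\frac1{356\,\kappa^2G}\Big)\|z\|^2,\qquad z\in R(A^t).$$

**Proof.** Let $0<s<t$. By Proposition 3(iv), $\ell(\tau)\le\ell(s)\tau/s$ on $[s,\sqrt{st}]$ and $\ell(\tau)\le\ell(t)t/\tau$ on $[\sqrt{st},t]$. Integrating the bound $\|w'(\tau)\|\le m^{1/4}\tau^{-3/4}\sqrt{\ell(\tau)}$ over these two intervals, we obtain
$$\|w(t)-w(s)\|\le\Big(\frac{m^2t^3}s\Big)^{1/8}\Big(\frac43\sqrt{\ell(s)}+4\sqrt{\ell(t)}\Big).\tag{8}$$
By (4), the parameters of Rule R3 satisfy
$$\tau_0=\frac1G,\qquad\Big(\frac{m^2\tau_j^3}{\tau_{j+1}}\Big)^{1/8}=2^{-j}\sqrt{2G},\qquad m\tau_{p-1}=16^{1-p}G.$$
We bound $w(\tau_0)$ and $w(\tau_{p-1})-Az$ by Proposition 3(i), and the differences $w(\tau_j)-w(\tau_{j+1})$ by (8). Collecting the coefficients gives
$$\|Az\|\le\Big(4+\frac83\Big)\sqrt{2G}\sum_{j=0}^{p-1}2^{-j}\sqrt{\ell(\tau_j)}\le\frac{40}3\sqrt{2G}\;\mathbb E\sqrt\ell.$$
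Hence $\kappa^{-2}\|z\|^2\le356\,G\,\mathbb E\,\ell$. $\square$

We return to the possibly inconsistent, rank-deficient problem.

**Corollary 1** *Let $A$ and $\sigma$ be as in Proposition 1, with $A$ of rank at most $r$. Perform $NKO\ge\log_2(1/\sigma)$ steps of (2). Then run (1), drawing $\omega_k$ by Rule R1 and, independently, $\alpha_k$ by Rule R1 with $n$ in place of $m$. For every $b$ and $x^0$,*
$$\big(\mathbb E\|x^k-x^*\|^2\big)^{1/2}\le\lambda^k\big(\|x^0-x^*\|+3k\|x_{LS}\|\big),\qquad\lambda^2=1-\frac1{4F(\max\{m,n\},r)}.$$

**Proof.** Put $B=A_{NKO}$ and $\rho^k=y^k-P_{N(A^t)}b^{NKO}\in R(B)$. Then $\rho^0=Bx_{LS}$ and $\rho^{k+1}=\Phi(\alpha_k;B;\rho^k)$. Since $F$ increases with its first argument, Proposition 1 and Theorem 1 for $B^t$ give $\mathbb E\|\rho^k\|^2\le\lambda^{2k}\|x_{LS}\|^2$.

With $u=B^+\rho^{k+1}$ we have $b^{NKO}-y^{k+1}=B(x^*-u)$. Hence, with $Q^{\omega_k}$ formed from $B$,
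$$x^{k+1}-x^*=Q^{\omega_k}(x^k-x^*)-(I-Q^{\omega_k})u.$$
The last term has norm at most $2\|\rho^{k+1}\|/\tanh1\le3\|\rho^{k+1}\|$. The vector $x^k-x^*$ lies in $R(B^t)$ and is independent of $\omega_k$. By Theorem 1 and Minkowski's inequality, the root mean square errors satisfy $\varepsilon_{k+1}\le\lambda\varepsilon_k+3\lambda^{k+1}\|x_{LS}\|$. Induction completes the proof. $\square$

**Remark 3** The matrix $Q^\omega$ is invariant under row scaling. In Theorems 1–3 one may therefore take $\kappa=\inf_D\kappa(DA)$, over positive diagonal $D$, without knowing a good $D$. In particular, consider SOR for a symmetric positive definite $m\times m$ matrix $B=AA^t$, which is equivalent to Kaczmarz's method for $A$. With $\tau=m^{-1/3}U^4$, each sweep multiplies the expected squared energy error by at most $1-1/(32m^{1/3}\inf_D\kappa(DBD))$.

## 3 Worst-case examples

We now show that Theorems 1 and 3 are optimal up to absolute constants. In our examples a few long rows determine the condition number, while many short rows steer the error around them.

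Fix $\sigma=1/\kappa\in(0,1]$ and integers $q\ge2$ and $\mu,\nu\ge1$. Let $e\in\mathbb R^{q+1}$ be a unit vector and $H=e^\perp$. Let $v_0,\dots,v_q$ be the vertices of a regular simplex on the unit sphere of $H$. Then $\sum v_j=0$, $\sum v_jv_j^t=(1+1/q)P_H$, and the angle between two vertices is at most $2\pi/3$.

Put $\theta=\arctan(\sigma/\sqrt q)$ and $h_j=\sin\theta\,e-\cos\theta\,v_j$. Then $\theta^2\le\sigma^2/q$ and
$$\sum_{j=0}^qh_jh_j^t=\gamma D^2,\qquad D=\sigma ee^t+P_H,\quad\gamma=(1+1/q)\cos^2\theta.\tag{9}$$
Given angles $0=\varphi_0<\dots<\varphi_\mu=\theta$, form the following list $\mathcal L$ of $\mu+q\nu+q+1$ unit vectors.

**Part I.** The vectors $-\sin\psi_i\,e+\cos\psi_i\,v_0$ with $\psi_i=(\varphi_{i-1}+\varphi_i)/2$, for $i=1,\dots,\mu$, followed by $h_0$.

**Part II.** For $j=1,\dots,q$, divide the shorter great circle arc from $v_{j-1}$ to $v_j$ into $\nu$ equal pieces. List the directions of their chords in order, followed by $h_j$.

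From now on, $\ell(\tau)$ denotes the loss of the sweep through $\mathcal L$ which starts at $e$.

**Proposition 4** *For every $l\in\{0,\dots,\mu\}$ and $\tau>0$ we have $\sqrt{\ell(\tau)}\le2\sqrt{\tau S_l}+\sqrt{V_l/\tau}$, where*
$$S_l=\sum_{i=l+1}^\mu(\varphi_i-\varphi_l)^2+(q+1)(\theta-\varphi_l)^2,\qquad V_l=\sum_{i=1}^l(\varphi_i-\varphi_{i-1})^2+\frac{5q\varphi_l^2}\nu.$$

**Proof.** Define a comparison sequence with $y_0=e$. At the first $l$ vectors of $\mathcal L$ and at all chords of Part II we reflect, setting $y_i=(I-2P_i)y_{i-1}$. At the other vectors we set $y_i=y_{i-1}$. Put $f_i=P_i\bar y_i$. At each step either $f_i=0$ or $\Delta y_i=0$.

The first $l$ reflections take $e$ through the angles $\varphi_1,\dots,\varphi_l$ to $\cos\varphi_l\,e+\sin\varphi_l\,v_0$. Each of the $q\nu$ later reflections advances the $H$-component along its arc, by a step of length at most $2\pi\varphi_l/(3\nu)$. Hence $\sum\|\Delta y_i\|^2\le V_l$.

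For $l<i\le\mu$ we have $\|f_i\|=\sin(\psi_i-\varphi_l)$. When $h_j$ is reached, the current point is $\cos\varphi_l\,e+\sin\varphi_l\,v_j$, whose scalar product with $h_j$ is $\sin(\theta-\varphi_l)$. Hence $\sum\|f_i\|^2\le S_l$.

The squared distance between the endpoints of the sweep and of $(y_i)$ is
$$2\sum_i\langle-2\tau g_i-\Delta y_i,\ g_i-f_i\rangle=-\ell+4\tau\sum_i\langle g_i,f_i\rangle-2\sum_i\langle\Delta y_i,g_i\rangle.$$
This is nonnegative. By (6) and the Cauchy–Schwarz inequality, $\ell\le\sqrt\ell\,(2\sqrt{\tau S_l}+\sqrt{V_l/\tau})$. $\square$

A small loss in the first sweep does not by itself control later sweeps. For these we complete the list as follows.

**Proposition 5** *Let $N\ge1$ be an integer and $0<\delta\le1/16$. Let $\Omega$ be the set of $\omega\in(0,2)$ for which*
$$\ell(\tau)\le\delta\min\{1,N\tau,N/\tau\}.\tag{10}$$
*For every $m\ge2(\mu+q\nu+q+1)+Nq$ there is an $m\times(q+1)$ matrix $A$, with nonzero rows and $A^tA=D^2$, such that*
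$$\|Q^{\omega_k}\cdots Q^{\omega_1}e\|\ge(1-6\delta)^k\qquad\text{for all }k\text{ and all }\omega_1,\dots,\omega_k\in\Omega.$$

**Proof.** *Step 1: the matrix.* Take $\mathcal L$, then $\mathcal L$ in reverse order. Fill the remaining rows, at least $Nq$ of them, by cycling through an orthonormal basis of $H$. Let $Y$ consist of all the rows except the $2(q+1)$ entries $h_j$.

Multiply the rows of $Y$ by a small $\eta>0$, and replace both copies of each $h_j$ by
$$(2\gamma)^{-1/2}(D^2-\eta^2Y^tY)^{1/2}D^{-1}h_j.$$
By (9), the resulting matrix satisfies $A^tA=D^2$. As $\eta\to0$, the directions of the replaced rows tend to $h_j$.

Let $\tilde\ell$ be the loss from $e$ for the modified list $\mathcal L$, and put $\hat\tau=\min\{\tau,1/\tau\}$. A loss equals $\omega(2-\omega)\sum_i\|P_iz_{i-1}\|^2$. The last sum is jointly continuous in $\omega\in[0,2]$ and the row directions, and $\omega(2-\omega)\le4\hat\tau$. So for small $\eta$ we have $\tilde\ell\le\ell+\delta\hat\tau$ for all $\tau$. In particular,
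$$\tilde\ell\le2\delta\min\{1,N\hat\tau\}\qquad(\omega\in\Omega).\tag{11}$$

Fix $\omega\in\Omega$, and let $B$ be the sweep matrix of the modified list. Then $Q^\omega=ET$ with $T=B^tB$. The matrix $E$ of the final rows fixes $e$, leaves $H$ invariant, and satisfies
$$\|E|_H\|^2\le\zeta,\qquad\zeta:=(1-\omega)^{2N}\le\exp(-4N\hat\tau).$$
The matrix $Z=I-T$ satisfies $0\le Z^2\le Z$ and $\langle Ze,e\rangle=\tilde\ell$.

*Step 2: an invariant cone.* Put $\varepsilon=4\delta\le1/4$ and
$$\mathcal C=\{x:\ \langle x,e\rangle>0,\ \sin^2\angle(x,e)\le\varepsilon\}.$$
Let $x\in\mathcal C$. Write $x=\langle x,e\rangle(e+\xi)$, where $\xi\in H$ and $\|\xi\|^2\le\varepsilon/(1-\varepsilon)\le16\delta/3$. Since $\|Ze\|^2\le\tilde\ell\le2\delta$,
$$\langle Q^\omega x,e\rangle=\langle Tx,e\rangle\ge\big(1-\tilde\ell-\tilde\ell^{1/2}\|\xi\|\big)\langle x,e\rangle\ge(1-6\delta)\langle x,e\rangle.\tag{12}$$

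It remains to show that $Q^\omega x\in\mathcal C$. Scale $x$ so that it is the orthogonal projection of $e$ onto the line through $x$. Then $\|x-e\|^2\le\varepsilon$, and
$$\sin^2\angle(Tx,e)\le\|x-e-Zx\|^2\le\varepsilon-\langle Zx,x\rangle+2\langle Zx,e\rangle\le\varepsilon+\tilde\ell.$$
(For projections, an angle estimate of this kind underlies Gao's union bound [3].) Consequently
$$\tan^2\angle(Q^\omega x,e)\le\frac{\zeta(\varepsilon+\tilde\ell)}{1-\varepsilon-\tilde\ell}.$$
The right side is at most $\varepsilon/(1-\varepsilon)$ exactly when
$$\tilde\ell\,\big(\zeta(1-\varepsilon)+\varepsilon\big)\le\varepsilon(1-\varepsilon)(1-\zeta).$$
Here the left side is at most $\tilde\ell$. By concavity of $1-\exp(-4s)$, the right side is at least $3\delta(1-\exp(-4))\min\{1,N\hat\tau\}$. So the inequality follows from (11).

Thus $Q^\omega\mathcal C\subset\mathcal C$ for every $\omega\in\Omega$, and we may iterate (12) starting from $x=e$. $\square$

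**Theorem 4** *There are absolute constants $C,m_0$ with the following property. For all $m\ge m_0$, $r\ge3$ and $\kappa\ge1$ there are a matrix $A$ and a unit vector $e$ such that $A$ has $m$ rows, at most $r$ columns, full column rank, $\|A\|=1$ and $\kappa(A)=\kappa$, and*
$$\|Q^{\omega_k}\cdots Q^{\omega_1}e\|\ge\Big(1-\frac C{\kappa^2F(m,r)}\Big)^k$$
*for all $k$ and all $\omega_1,\dots,\omega_k\in(0,2)$.*

**Proof.** Let $m\ge512$, $q=\max\{2,\lfloor d/4\rfloor\}$ and $M=\lfloor m/(4q^2)\rfloor$. Then $d/8\le q\le d-1$ and $q\le m^{1/3}/4$. Hence
$$\frac Mq\ge\frac m{8q^3}\ge\max\Big\{8,\frac m{8d^3}\Big\},\qquad\text{and so}\qquad\ln\frac Mq\ge\frac{4+L}4.$$
Choose
$$\mu=M-q,\quad\nu=qM,\quad N=M,\quad\varphi_i=c\ln\frac M{M-i},\quad c=\frac\theta{\ln(M/q)}.$$
Then $c^2\le128\sigma^2/F$. The number of rows required in Proposition 5 is $2M+2+2q^2M+qM\le4q^2M\le m$.

Let $j$ be an integer with $q\le j\le M$, and put $l=M-j$. We use the elementary bounds
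$$\ln^2x\le0.55x\ \ (x\ge1),\qquad\ln^2\Big(1+\frac1i\Big)\le\frac1{i(i+1)},\qquad\sum_{i=1}^j\ln^2\frac ji\le\int_0^j\ln^2\frac jx\,\mathrm dx=2j.$$
They give
$$S_l=c^2\sum_{i=q}^{j-1}\ln^2\frac ji+c^2(q+1)\ln^2\frac jq\le3c^2j,$$
$$V_l=c^2\sum_{i=j}^{M-1}\ln^2\Big(1+\frac1i\Big)+\frac{5c^2}M\ln^2\frac Mj\le\frac{4c^2}j.$$
Now apply Proposition 4 in three ranges.

- If $\tau\le1/M$, take $j=M$. Then $V_l=0$ and $\ell\le12c^2M\tau$.
- If $1/M<\tau<1/q$, take $j=\lfloor1/\tau\rfloor$. Then $2/3\le j\tau\le1$ and $\sqrt\ell\le(2\sqrt3+\sqrt6)c<6c$.
- If $\tau\ge1/q$, take $j=q$. Then $S_l=0$ and $\ell\le4c^2/(q\tau)$.

So (10) holds for every $\tau>0$, with $\delta=36\cdot128\,\sigma^2/F$. As $m\to\infty$, $F\to\infty$ uniformly in $r$, because either $d\ge m^{1/6}$ or $L\ge\frac12\ln m$. Thus $\delta\le1/16$ for $m\ge m_0$, and Proposition 5 applies. $\square$

**Theorem 5** *There are absolute constants $C,m_0$ with the following property. For all $m\ge m_0$, $p\ge1$ and $\kappa\ge1$ there is a matrix $A$ with $m$ rows, full column rank, $\|A\|=1$ and $\kappa(A)=\kappa$ such that*
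$$\|Q^{\omega_k}\cdots Q^{\omega_1}\|\ge\Big(1-\frac C{\kappa^2G(m,p)}\Big)^k$$
*whenever $\omega_1,\dots,\omega_k\in(0,2)$ take at most $p$ distinct values. For $p=1$, six columns suffice.*

**Proof.** It is enough to treat a large real parameter $m$ in (4) and to construct a matrix with any prescribed number of rows not less than $C_1m$, where $C_1\ge1$ is absolute. Indeed, replacing $m$ by $m/C_1$ decreases $G$ by a factor of at most $\sqrt{C_1}$.

If $\Lambda<\sqrt2$, then $G<2^{1/6}m^{1/3}$, and Theorem 4 with unrestricted rank gives the result. This case does not occur for $p=1$. So assume $\Lambda\ge\sqrt2$ and put
$$t_j=2^jG^{-1}\Lambda^{1-3^j},\qquad j=0,\dots,p-1.$$
Then $t_0=1/G$, and $1\le t_{j-1}/t_j\le G$ for $1\le j\le p-1$. The $p+1$ open intervals
$$I_0=(t_0,\infty),\qquad I_j=(t_j,t_{j-1})\ \ (1\le j\le p-1),\qquad I_p=(0,t_{p-1})$$
are therefore disjoint.

For each $j$ we construct a list which satisfies (10) for all $\tau\notin I_j$, with $\delta=16\sigma^2/G$. For large $m$ we have $\delta\le1/16$. We use equal steps $\varphi_i=i\theta/\mu$. Proposition 4 with $l=0$ and $l=\mu$ gives
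$$\ell(\tau)\le\sigma^2\min\Big\{4\tau\Big(\frac\mu q+2\Big),\ \frac1\tau\Big(\frac1{q\mu}+\frac5\nu\Big)\Big\}.\tag{13}$$

*The case $j=0$.* Take $q=2$, $\mu=\nu=1$ and $N=\lceil G\rceil$. Then $\ell\le10\sigma^2\tau$, which implies (10) for $\tau\le t_0$. Proposition 5 requires $O(G)=O(m)$ rows.

*The case $1\le j\le p-1$.* Write $s=t_j$ and $t=t_{j-1}$, so that $s\le t\le1/G$ and $t\le Gs$. Take
$$q=\big\lceil G\sqrt{s/t}\,\big\rceil,\qquad\mu=\big\lceil1/\sqrt{st}\,\big\rceil,\qquad\nu=\lceil G/t\rceil,\qquad N=\lceil1/s\rceil.$$
All the numbers being rounded are at least 1, and $q\ge\sqrt G\ge2$. We have $\mu/q+2\le4/(Gs)$ and $1/(q\mu)+5/\nu\le6t/G$. Hence (13) gives
$$\ell\le\delta\min\{\tau/s,\ t/\tau\},$$
which implies (10) for $\tau\le s$ and for $\tau\ge t$. Since $\mu\le N\le\nu$, the required number of rows is
$$O(q\nu)=O(G^2s^{1/2}t^{-3/2})=O(2^{-j}G^3/\Lambda)=O(2^{-j}m).$$

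*The case $j=p$.* With $t=t_{p-1}$, take $q=2$ and $\mu=\nu=N=\lceil G/t\rceil$. Then $\ell\le\delta t/\tau$, which implies (10) for $\tau\ge t$. The required number of rows is $O(G/t)=O(2^{-p}m)$.

Let $A$ be the block diagonal matrix formed from the $p+1$ matrices supplied by Proposition 5. All the implied constants above are absolute, so the required row counts sum to at most $C_1m$. Proposition 5 allows us to put any surplus rows in one block. Clearly $\|A\|=1$ and $\kappa(A)=\kappa$.

Any $p$ values of $\tau$ miss at least one interval $I_j$. On the corresponding block, the product of $k$ sweeps has norm at least $(1-6\delta)^k$. For $p=1$ there are two blocks with three columns each. $\square$

**Corollary 2** *The lower bounds of Theorems 4 and 5 with $\kappa=1$ hold for algorithm **A1** with variable parameters, for every $NKO$ and every sequence $(\alpha_k)$.*

**Proof.** These matrices satisfy $A^tA=I$. Apply the algorithm to $A/2$ and $b=0$. Each step of (2) multiplies the matrix by a positive scalar, and $y^k=0$ for all $k$. So (1) reduces to $x^{k+1}=Q^{\omega_k}x^k$. $\square$

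**Remark 4** These results concern the worst case in exact arithmetic. The constants have not been optimized, and we report no numerical experiments. The examples have very unequal row norms; for equal row norms, [6] already gives $O(\kappa^2\ln m)$ sweeps with a suitable constant parameter. The lower bounds do not cover reordering the rows or changing the parameter within a sweep. We do not know whether a deterministic sequence depending only on $m$ and $r$ can remove the factor $J+1=O(\ln m)$ between Theorems 1 and 2.
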